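# Stable step sizes and universal dynamics of a projected dynamical system for strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected dynamical system $\dot x=\lambda\{P_\Omega(x-\alpha F(x))-x\}$ of a Lipschitz continuous, strongly pseudomonotone variational inequality is globally exponentially stable for small step sizes $\alpha$. We characterize the possible sets of stable step sizes. They are exactly the open subsets of $(0,\infty)$ that contain an interval $(0,\alpha_0)$, and each of them occurs on the unit square. This follows from a realization theorem. Take a smooth family of vector fields on $\mathbb R^d$, indexed by $\alpha\ge\alpha_0>0$ and satisfying uniform $C^1$ bounds, with a closed and uniformly bounded family of positively invariant sets. A single strongly pseudomonotone variational inequality on $[0,1]^{d+2}$ reproduces the flows on all these sets, up to a circle factor and a change of time, with the step size as the parameter. Every trajectory approaches either the solution or the prescribed set. The operators are positive multiples of affine strongly monotone operators, and they are smooth away from the solution.

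**Keywords** Global exponential stability · Projected dynamical system · Strong pseudomonotonicity · Step size · Universality

## 1 Introduction

This paper studies the projected dynamical system
$$
\frac{dx}{dt}=\lambda\{P_\Omega(x-\alpha F(x))-x\},\qquad \lambda,\alpha>0, \tag{1}
$$
when $F$ is Lipschitz continuous and strongly pseudomonotone and the step size $\alpha$ is unrestricted. The equilibria of (1) are the solutions of the variational inequality defined by $F$ and the closed convex set $\Omega$. The system is used as a model of traffic adjustment [3] and as a neural network for constrained optimization [17].

For strongly monotone operators, global exponential stability with small steps goes back at least to [10]. In that class the step size turns out to be inessential. For smooth monotone operators, Fukushima's gap function [4] yields a Lyapunov function for every $\alpha$; see [17] and Lemma 2 below. For affine strongly monotone operators on boxes, global exponential stability for all $\alpha$ is also a case of [12, Theorem IV.6].

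Hu and Wang [6] began the study of (1) for pseudomonotone operators. Ha, Strodiot and Vuong [5] then proved global exponential stability for $\alpha<2\gamma/L^2$, where $\gamma$ is the modulus of strong pseudomonotonicity and $L$ is the Lipschitz constant. Later stability results for related dynamics, such as [1, 2], also assume small steps. These sufficient conditions do not say whether the stable step sizes form an interval, or whether strong pseudomonotonicity still constrains the motion when the step is large.

We answer both questions. Our first result is a converse to the theorem of [5]. A set is the set of stable step sizes of some Lipschitz continuous, strongly pseudomonotone variational inequality if and only if it is open and contains an interval $(0,\alpha_0)$ (Corollary 1). Every such set occurs on the unit square. For example, stability can fail at exactly one step size, or exactly on a Cantor set.

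Our second result, which implies the first, prescribes the motion at the unstable step sizes (Theorem 2). Under uniform boundedness assumptions, any smooth family of flows on positively invariant subsets of $\mathbb R^d$ is reproduced by one variational inequality on $[0,1]^{d+2}$, up to a circle factor and a change of time. The step size is the parameter of the family, and the only other possible limit of a trajectory is the solution. In particular, (1) can contain the Lorenz dynamics in dimension five.

Theorem 2 is in the tradition of the realization theorems of Smale for competing species [14] and Tao for potential wells [15]. Their constructions do not apply here, because (1) has only one equilibrium and all our operators are scalar multiples of affine strongly monotone ones. We borrow from absolute stability theory [11] the idea of tuning a system to the boundary of stability, where it has a periodic orbit. We make this tuning hold for all large step sizes at once, and we use the orbit as a clock for the other coordinates. For a periodic orbit of (1) under a different matrix hypothesis, see [13].

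Section 2 collects definitions and auxiliary facts. Section 3 contains the main results and their proofs. Examples are given in Sect. 4 and concluding remarks in Sect. 5.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. Problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$.

**Definition 1** (see [5, 7]) Let $\gamma>0$. On a given set, $F$ is

(a) *strongly monotone* with modulus $\gamma$ if $(F(x)-F(y))^T(x-y)\ge\gamma\|x-y\|^2$ for all $x,y$;

(b) *strongly pseudomonotone* with modulus $\gamma$ if $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge\gamma\|x-y\|^2$.

If $F$ is strongly pseudomonotone on $\Omega$, then VI$(F,\Omega)$ has exactly one solution $x^*$ [8].

**Remark 1** If $G$ is strongly monotone with modulus $\gamma$ and $m$ is a function with $m\ge c>0$, then $mG$ is strongly pseudomonotone with modulus $c\gamma$. Example 2 of [5] has this form.

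**Definition 2** The step size $\alpha$ is *stable* if there are $C,c>0$ such that every solution of (1) in $\mathbb R^n$ satisfies
$$\|x(t)-x^*\|\le Ce^{-ct}\|x(0)-x^*\|\qquad(t\ge0).$$
We write $S(F,\Omega)$ for the set of stable step sizes. It does not depend on $\lambda$.

**Lemma 1** [9] *The projection $P_\Omega$ is nonexpansive. A point $y\in\Omega$ equals $P_\Omega(v)$ if and only if $(v-y)^T(y'-y)\le0$ for all $y'\in\Omega$.*

The function in the next lemma is Fukushima's gap function plus $\frac12\|x\|^2$; compare [4, 17].

**Lemma 2** *Let $0\in\Omega$. Let $G$ be of class $C^1$ and strongly monotone on $\mathbb R^n$ with modulus $\gamma$, and let $G(0)=0$. Put*
$$W(x)=\alpha x^TG(x)+\max_{y\in\Omega}\{(x-\alpha G(x))^Ty-\tfrac12\|y\|^2\}.$$
*Then $\nabla W(x)^T\big(P_\Omega(x-\alpha G(x))-x\big)\le-\alpha\gamma\|x\|^2$ for all $x\in\mathbb R^n$.*

*Proof* The maximum is attained at $y=P_\Omega(x-\alpha G(x))$, and
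$$\nabla W=\alpha G+y+\alpha (G')^T(x-y).$$
Lemma 1 with $y'=0$ gives $y^T(x-y)\ge\alpha G^Ty$. Since $G'$ is positive semidefinite, $\nabla W^T(x-y)\ge\alpha G^Tx\ge\alpha\gamma\|x\|^2$. □

**Lemma 3** *Every solution of (1) satisfies $\operatorname{dist}(x(t),\Omega)\le e^{-\lambda t}\operatorname{dist}(x(0),\Omega)$. If $\Omega$ is bounded, and $x^*$ is locally exponentially stable and attracts all solutions, then $\alpha$ is stable.*

*Proof* Variation of constants gives $x(t)=e^{-\lambda t}x(0)+(1-e^{-\lambda t})\bar y(t)$ with $\bar y(t)\in\Omega$. This proves the first claim.

By compactness, the estimate of Definition 2 holds, with some $c\le\lambda$, for initial points within distance $1$ of $\Omega$. Any other solution is within that distance at time $t_1=\lambda^{-1}\log\|x(0)-x^*\|$. For $t\le t_1$ it satisfies
$$\|x(t)-x^*\|\le(1+\operatorname{diam}\Omega)e^{-\lambda t}\|x(0)-x^*\|.$$
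The two estimates together prove the second claim. □

## 3 Stable step sizes and asymptotic dynamics

### 3.1 Main results

**Theorem 1** *Let $F$ be Lipschitz continuous on $\mathbb R^n$ with constant $L$ and strongly pseudomonotone on $\Omega$ with modulus $\gamma$. Then $S(F,\Omega)$ is open and contains $(0,2\gamma/L^2)$.*

*Proof* The inclusion is [5, Theorem 2]. To prove openness, put $y=P_\Omega(x-\alpha F(x))$ and $k=\alpha'/\alpha$. By Lemma 1, $y=P_\Omega\big(y+k(x-\alpha F(x)-y)\big)$. Hence
$$\|P_\Omega(x-\alpha'F(x))-y\|\le|k-1|\,\|x-y\|\le|k-1|(2+\alpha L)\|x-x^*\|.$$
If $\alpha$ is stable, some time-$T$ map of (1) multiplies all distances to $x^*$ by at most $1/4$. By Gronwall's inequality, the factor is at most $1/2$ for $\alpha'$ close to $\alpha$, and distances grow by a bounded factor on $[0,T]$. So $\alpha'$ is stable. □

For $\Lambda\subset(0,\infty)\times\mathbb R^d$ we write $\Lambda_\alpha=\{q:(\alpha,q)\in\Lambda\}$. The case $d=0$ is allowed, with $\mathbb R^0$ a single point.

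**Theorem 2** *Let $d\ge0$ and $\alpha_0>0$. Let $V:(0,\infty)\times\mathbb R^d\to\mathbb R^d$ be of class $C^\infty$, with $V$, $\alpha\,\partial_\alpha V$ and $\partial_qV$ bounded, and let $\Phi_t^\alpha$ be the flow of $V(\alpha,\cdot)$. Let $\Lambda$ be a closed subset of $[\alpha_0,\infty)\times\mathbb R^d$. Assume that the sets $\Lambda_\alpha$ lie in one bounded set and that $\Phi^\alpha_t(\Lambda_\alpha)\subset\Lambda_\alpha$ for $t\ge0$.*

*Put $n=d+2$ and $\Omega=[0,1]^n$. Then there are a number $h>0$ and an operator $F=mG$ with the following properties. The operator $G$ is affine and strongly monotone, and it vanishes at an interior point $x^*$ of $\Omega$. The function $m$ lies between two positive constants. The operator $F$ is Lipschitz continuous and strongly pseudomonotone on $\mathbb R^n$. It is $C^\infty$ outside $x^*$, and everywhere if $\Lambda$ is bounded. For all $\alpha,\lambda>0$:*

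(a) *There is a homeomorphism of $\Lambda_\alpha\times\mathbb R/\mathbb Z$ onto a compact set $\mathcal X_\alpha\subset\Omega\setminus\{x^*\}$ that carries the forward solutions of*
$$\dot q=hV(\alpha,q),\qquad\dot\theta=1$$
*to solutions of (1), up to an increasing change of time.*

(b) *Every solution of (1) either converges to $x^*$ or satisfies $\operatorname{dist}(x(t),\mathcal X_\alpha)\to0$.*

(c) *The step size $\alpha$ is stable if and only if $\Lambda_\alpha=\emptyset$.*

(d) *Suppose that $\Lambda_\alpha\neq\emptyset$ and $\{\alpha\}\times\Phi_t^\alpha(\Lambda_\alpha)\subset\operatorname{int}\Lambda$ for all $t>0$. Then the second alternative in (b) holds for a nonempty open set of initial points in $\Omega$.*

The proof occupies Sects. 3.2 and 3.3. We first draw the conclusion about step sizes.

**Corollary 1** *For $U\subset(0,\infty)$ the following are equivalent.*

(i) *$U=S(F,\Omega)$ for some $n$, $\Omega$ and $F$ satisfying the hypotheses of Theorem 1.*

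(ii) *$U$ is open and contains an interval $(0,\alpha_0)$.*

(iii) *For every $n\ge2$, $U=S(F,[0,1]^n)$ for some $F$ that is Lipschitz continuous and strongly pseudomonotone on $\mathbb R^n$.*

*If $(0,\infty)\setminus U$ is bounded, the operator in (iii) can be taken of class $C^\infty$.*

*Proof* Theorem 1 gives (i)⇒(ii), and (iii)⇒(i) is trivial. For (ii)⇒(iii), apply Theorem 2 with $d=n-2$, $V=0$ and $\Lambda=((0,\infty)\setminus U)\times\{0\}$. □

**Remark 2** Dimension two is optimal. If $F$ is Lipschitz continuous and strongly pseudomonotone on $\mathbb R$, then (1) moves $x$ toward $x^*$ with speed at least $\lambda\min\{1,\alpha\gamma\}|x-x^*|$, so all step sizes are stable. The circle factor in (a) cannot be dropped in general, since (1) has only one equilibrium.

**Remark 3** By Lemma 2, all step sizes are stable for the operator $G$ of Theorem 2. The factor $m$ does not change the solution of the variational inequality. Without constraints it would only change the speed along trajectories. The whole of Theorem 2 comes from the interaction of this scalar factor with the projection.

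### 3.2 A planar model

Let $0\le a<1$ and
$$A=\begin{pmatrix}-a&-1\\1&-a\end{pmatrix}.$$
For $\xi\in\mathbb R^2$ write $u=A\xi=r(\cos\varphi,\sin\varphi)$. Quadrants and rays always refer to $u$. A prime denotes differentiation with respect to a time $s$. Along any curve with velocity $f=\xi'$,
$$u_1'=-af_1-f_2,\qquad u_2'=f_1-af_2. \tag{2}$$

A *profile* is a $2\pi$-periodic $C^\infty$ function $\mu$ with values in $[\frac12,1]$ that equals $1$ outside $(\pi/2,\pi)$, modulo $2\pi$. A curve in $\mathbb R^2\setminus\{0\}$ is *admissible* for $\mu$ if
$$\xi'=f=\big(u_1,\ \min\{u_2,\psi(s)\}\big), \tag{3}$$
where $\psi$ is continuous and positive, and $1\le\psi\le1/\mu(\varphi)$ whenever $u_2\ge0$. The *model* is the locally Lipschitz autonomous system obtained by taking $\psi=1/\mu(\varphi)$.

Where $u_2\le0$ or $r\le1$, an admissible curve has $f=u$, so that $r'=-ar$ and $\varphi'=1$. By (2), it crosses the rays $\varphi=0,\pi/2,\pi$ transversally and counterclockwise.

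It cannot remain in $\{u_2>0\}$ forever. For $a=0$ this is immediate from (2). For $a>0$, it would eventually stay in one quadrant. In the first quadrant $u_1$ is positive and decreasing, and in the second $u_2$ is positive and decreasing. In either case (2) makes $|f_1|+f_2$ integrable. Then $\xi$ converges, necessarily to $0$, whereas near $0$ it rotates.

Thus every admissible curve returns to the ray $\varphi=0$. Let $\mathcal R(\rho)$ be the value of $r$ at the first return of the model orbit that starts at $u=(\rho,0)$. The map $\mathcal R$ is strictly increasing. By transversality, it is continuous in $\rho$ and in the parameters of the model.

**Lemma 4** *An admissible curve starting at $u=(\rho,0)$ first returns with $r\le\mathcal R(\rho)$. Equality holds only if the curve solves the model up to that return.*

*Proof* The curve can differ from the model only in the open second quadrant. In the region $\{u_2>0\}=\{\xi_1>a\xi_2\}$, the coordinate $\xi_2$ increases, so admissible curves are graphs over the $\xi_2$-axis. They leave this region through the ray $\varphi=\pi$, on which $\xi_1=a\xi_2$ and $r=(1+a^2)\xi_2$.

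Let $E(\xi)$ be the value of $r$ at which the model orbit through $\xi$ reaches that ray. The function $E$ is continuous up to the ray. Since distinct model orbits do not meet, $E$ increases strictly with $\xi_1$ for fixed $\xi_2$.

In the second quadrant $u_1<0$, so
$$\frac{d\xi_1}{d\xi_2}=\frac{u_1}{\min\{u_2,\psi\}}\le\frac{u_1}{\min\{u_2,1/\mu(\varphi)\}}.$$
The right side is the slope of the model, and it is locally Lipschitz in $\xi$. By the scalar comparison theorem, $E$ is nonincreasing along the curve. It is not constant if the inequality is strict somewhere. The remaining half-turn multiplies $r$ by $e^{-a\pi}$. □

**Lemma 5** *There are $a\in(0,1)$, a profile $\mu$ and $\rho_0>0$ with the following properties.*

(i) *$\mathcal R(\rho_0)=\rho_0$, and $\mathcal R(\rho)<\rho$ for $\rho\ne\rho_0$.*

(ii) *On the periodic orbit $\Gamma$ through $u=(\rho_0,0)$, we have $\varphi'>0$.*

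(iii) *At some angle $\varphi_0\in(\pi/2,\pi)$, the orbit $\Gamma$ has $u_2=1/\mu(\varphi_0)>1$.*

*Proof* Let $b$ be a $2\pi$-periodic $C^\infty$ function with values in $[0,1]$ that is positive exactly on $(\pi/2,\pi)$, modulo $2\pi$. Put $\mu_\delta=1-\delta b$ for $0\le\delta\le\frac12$, and let $\mathcal R_\delta$ be the corresponding return map. Define
$$H(u)=\tfrac12u_1^2+\int_0^{u_2}\min\{t,1\}\,dt,\qquad \bar u_2=\min\{u_2,1\}.$$
On the ray $\varphi=0$ we have $H=r^2/2$. Along the model, (2) gives
$$H'=-a(u_1^2+\bar u_2f_2)+u_1(\bar u_2-f_2). \tag{4}$$
The last term vanishes unless $\delta>0$, $u_1<0$ and $u_2>1$, and then it is positive.

Take $a=0$, $\delta=\frac12$ and $\rho=2$. The orbit enters the second quadrant with $H=2$, hence with $u_2>1$. By (4), $\mathcal R_{1/2}(2)>2$. Fix $a\in(0,1)$ so small that this inequality persists.

For every $\delta$, we have $\mathcal R_\delta(\rho)=e^{-2\pi a}\rho$ when $\rho\le1$. Also $u_1'\ge-au_1-2$, so $u_1\ge-2/a$ throughout, and therefore $\mathcal R_\delta<2/a$. The continuous function
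$$\delta\mapsto\max_{1\le\rho\le2/a}(\mathcal R_\delta(\rho)-\rho)$$
is positive at $\frac12$, and by (4) it is negative at $0$. Fix a zero $\delta$ of this function. Then $\mathcal R_\delta(\rho)\le\rho$ for all $\rho>0$, with equality on a nonempty compact set. Let $\rho_0$ be the least element of that set, and let $\Gamma$ be its orbit.

We prove (ii). By (4), $H$ decreases in the first quadrant, so $\Gamma$ enters the second with $H\le2/a^2$. There $u_2$ decreases, so $u_2\le2/a^2+\frac12<4/a^2$. By (2),
$$r^2\varphi'=u_1^2+u_2f_2+au_1(u_2-f_2).$$
This is positive if $f_2=u_2$ or $u_1\ge0$. Otherwise we are in the second quadrant with $f_2\ge1$, and the expression is at least
$$u_1^2-a|u_1|u_2+u_2\ge u_2(1-a^2u_2/4)>0.$$

It remains to remove the other fixed points. Write $u_2=U(\varphi)$ on the part of $\Gamma$ in the second quadrant. The function $U$ decreases strictly to $0$. Moreover $U(\pi/2)>1$, since otherwise (4) would make $H$ strictly decreasing on $\Gamma$.

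At the angle where $U=1$ we have $\mu_\delta<1$. Hence $\mu_\delta<1/U<1$ on an open interval $I$ just before that angle. On $I$ the orbit satisfies $f=u$, so $U$ is smooth there. Take a $C^\infty$ function $\chi_I$ with values in $[0,1]$ and compact support in $I$, equal to $1$ at some $\varphi_0$. Put
$$\mu=\mu_\delta+\chi_I\,(1/U-\mu_\delta).$$
This is a profile, $\Gamma$ solves its model, and (iii) holds.

The orbits of the new model are admissible for $\mu_\delta$, so $\mathcal R\le\mathcal R_\delta$ by Lemma 4. This proves (i) for $\rho<\rho_0$. If $\rho>\rho_0$, the new orbit stays outside $\Gamma$, so it reaches the angle $\varphi_0$ with $u_2>1/\mu(\varphi_0)$. At that point
$$f_2=1/\mu(\varphi_0)<\min\{u_2,1/\mu_\delta(\varphi_0)\}.$$
Lemma 4 gives $\mathcal R(\rho)<\mathcal R_\delta(\rho)\le\rho$. □

From now on $a$, $\mu$, $\rho_0$ and $\varphi_0$ are fixed. Let $\Gamma(s)$ be the periodic solution that starts at $u=(\rho_0,0)$, and let $\tau$ be its period. On $(\tau-\pi,\tau)$ we have $u_2<0$, and $\Gamma$ is smooth there.

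### 3.3 Proof of Theorem 2

The plan is as follows. At step size $\alpha$, the first two coordinates will run around $\Gamma/\alpha$, so the size of this orbit reveals $\alpha$. While $u_2<0$, the factor $m$ does not affect their path, and we use it to steer the other coordinates one at a time. While $u_2>0$, we use $m$ to shrink every orbit that is not a prescribed one.

We make three normalizations.

- After a translation and a dilation of $q$, all the sets $\Lambda_\alpha$ lie in $[2,3]^d$.
- Multiplying $F$ by a constant rescales $\alpha$, and such a rescaling preserves the bounds on $V$. So we may take $\alpha_0$ as large as we wish. It will be the last constant chosen.
- After a translation and a dilation of the state, we may work with $x^*=0$ and the cube
$$\Omega=[-\ell,\ell]\times[1-2\ell,1]^{d+1},$$
where $\ell>1$ is chosen in Step 3.

We denote the state by $X=(x,z)\in\mathbb R^2\times\mathbb R^d$, and we set
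$$G(X)=(-Ax,\ z-\varepsilon Bx),$$
with a $d\times2$ matrix $B$ and a number $\varepsilon>0$ to be chosen. If $d=0$, all statements about $z$ are void.

Along a solution of (1) with $F=mG$, introduce the time $s$ by $ds=\lambda\alpha m\,dt$, and put
$$\xi=\alpha x,\qquad\zeta=\alpha z,\qquad u=A\xi,\qquad v=\varepsilon B\xi-\zeta.$$
Writing mid for the median of three numbers, (1) becomes
$$
\begin{aligned}
\xi_1'&=\operatorname{mid}\Big\{-\frac{\ell+x_1}{m},\ u_1,\ \frac{\ell-x_1}{m}\Big\},\\
\xi_2'&=\operatorname{mid}\Big\{-\frac{2\ell-1+x_2}{m},\ u_2,\ \frac{1-x_2}{m}\Big\},\\
\zeta_j'&=\operatorname{mid}\Big\{-\frac{2\ell-1+z_j}{m},\ v_j,\ \frac{1-z_j}{m}\Big\}.
\end{aligned}\tag{5}
$$
The angle $\varphi$ depends only on $x$, not on $\alpha$.

**Step 1: One time window for each coordinate of $z$.** Let $\bar\Gamma$ be the $\tau$-periodic solution of $\bar\Gamma'=\Gamma-\bar\Gamma$, and put $y=\Gamma-\bar\Gamma$. On $(\tau-\pi,\tau)$ we have $y'+y=A\Gamma$, and the direction of $A\Gamma$ rotates. Hence $y$ does not stay on a line through $0$ on any subinterval.

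We can therefore choose $s_1,\dots,s_d\in(\tau-\pi,\tau)$ such that the vectors $y(s_j)$ are nonzero and pairwise nonparallel. Let $B$ have the rows $y(s_j)^T/\|y(s_j)\|$. There are $g>0$ and disjoint closed intervals $J_j\subset(\tau-\pi,\tau)$ around the points $s_j$ such that
$$(By)_j\ge g,\qquad (By)_j\ge g+|(By)_i|\quad(i\ne j)\qquad\text{on }J_j. \tag{6}$$

Choose nondecreasing $C^\infty$ functions $\sigma_j$ that rise from $0$ to $1$, with $\sigma_j'$ supported in the interior of $J_j$. Choose $C^\infty$ functions $\chi_j$ with values in $[0,1]$, supported in the interior of $J_j$ and equal to $1$ on the support of $\sigma_j'$.

**Step 2: The prescribed trajectories.** Put $T_\alpha=\Phi_h^\alpha$. Take $h$ so small that, for all $\alpha$,

- $\|\Phi^\alpha_t(p)-p\|\le\frac14$ for all $p$ and all $|t|\le h$;
- the map $e^\tau(T_\alpha-\mathrm{id})$ has Lipschitz constant at most $\frac12$.

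For $0\le s\le\tau$ define
$$w_j(\alpha,p,s)=(1-\sigma_j(s))p_j+\sigma_j(s)e^\tau\,T_\alpha(p)_j.$$
As a function of $p$, the vector $w$ is a diagonal linear map with entries at least $1$, plus a $\frac12$-Lipschitz map. It is therefore a diffeomorphism of $\mathbb R^d$ with a $2$-Lipschitz inverse.

With a constant $\eta>0$ to be chosen, put
$$Z(\alpha,p,s)=\varepsilon\big(B\bar\Gamma(s)-\eta e^{-s}w(\alpha,p,s)\big),\qquad Y(\alpha,p,s)=\frac1\alpha\big(\Gamma(s),Z(\alpha,p,s)\big).$$
Then $Y(\alpha,p,\tau)=Y(\alpha,T_\alpha p,0)$. Hence
$$\iota(\alpha,q,\theta)=Y(\alpha,\Phi^\alpha_{-h\theta}(q),\tau\theta),\qquad0\le\theta\le1,$$
is well defined on $(0,\infty)\times\mathbb R^d\times\mathbb R/\mathbb Z$.

By Lemma 5(ii), a point $x\ne0$ determines $\alpha$ and $\theta$. Then $z$ determines $w$, $p$ and $q$. So $\iota$ is a homeomorphism onto $\{x\neq0\}$. The curves $s\mapsto Y(\alpha,p,s)$ are the images under $\iota$ of the solutions of $dq/d\theta=hV(\alpha,q)$. Define
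$$
\begin{aligned}
\mathcal X&=\iota(\Lambda\times\mathbb R/\mathbb Z),\\
\mathcal X_\alpha&=\iota(\{\alpha\}\times\Lambda_\alpha\times\mathbb R/\mathbb Z),\\
\mathcal N&=\iota\big((\alpha_0/2,\infty)\times(1,4)^d\times\mathbb R/\mathbb Z\big).
\end{aligned}
$$

On $\mathcal N$ we have $p\in[\frac12,\frac92]^d$. Thus $w$ and $w'=\partial_sw$ are bounded independently of $\alpha$, and $w_j'\ge0$. Also $\|X\|$ and $\|x\|$ are comparable to $1/\alpha$.

The bounds on $V$ and Lemma 5(ii) show that the coordinates $\log\alpha$, $q$ and $\theta$ are locally Lipschitz on $\mathcal N$, with constant $C/\|X\|$. They are smooth where $s\in(\tau-\pi,\tau)$, and $p$ satisfies the same bound there. The set $\mathcal X$ is closed in $\mathbb R^n\setminus\{0\}$. For some $\varrho>0$, the set $\mathcal N$ contains the closed ball of radius $\varrho\|X\|$ about each $X\in\mathcal X$.

Let $v^\circ=\varepsilon B\Gamma-Z$ be the value of $v$ on these curves. Direct differentiation gives
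$$v^\circ=\varepsilon(By+\eta e^{-s}w),\qquad Z'=v^\circ-\varepsilon\eta e^{-s}w'. \tag{7}$$
In view of (6), we can fix $\eta$ so small that, on $\mathcal N$ and for $s\in J_j$,
$$Z_j'\ge\varepsilon g/2,\qquad Z_j'\ge\varepsilon g/2+|v_i^\circ|\quad(i\ne j). \tag{8}$$
Next fix $\varepsilon$ so small that $|v_i^\circ|\le\frac14$ and $|Z_i'|\le\frac14$ on $\mathcal N$, and $\varepsilon\|B\|<2\sqrt a$. The last condition makes $G$ strongly monotone.

**Step 3: The factor $m$.** Let $\chi$ be a $C^\infty$ function on $\mathbb R^2$ with values in $[0,1]$, equal to $1$ on the unit disc and to $0$ outside the disc of radius $2$. The Jacobian of
$$G_0(x)=-\big(1-x_2\chi(x/r_0)\big)Ax$$
is $-A+O(r_0)$, uniformly in $x$. Fix $r_0\le\frac14$ such that $G_0$ is strongly monotone with modulus $a/2$.

We shall take $\alpha_0$ so large that $\|X\|\le r_1$ on $\mathcal N$. Here $r_1\le\min\{r_0,\varepsilon g\}$ is specified in Step 5.

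On $\mathcal N$, regard $\alpha$, $p$ and $s$ as functions of $X$, and define
$$\nu=\mu(\varphi)+\sum_{j=1}^d\chi_j(s)\Big(\frac{m_j}{1-x_2}-1\Big),\qquad m_j=\frac{1-z_j}{Z_j'}\quad(s\in J_j).$$
We have $m_j\ge3>1-x_2$. By (8), $\frac12\le\nu\le\bar\nu$, where $\bar\nu\ge1$ is independent of $\ell$ and $\alpha_0$. The function $\nu$ is smooth and satisfies $\|\nabla\nu\|\le C/\|X\|$. It equals $\mu(\varphi)$ where $u_2\ge0$.

Put $\bar m=\frac32\bar\nu$, and fix $\ell$ so that
$$\frac{\ell-1}{\bar m}>\max\Big\{\frac5{a^3},\ \max_s\|A\Gamma(s)\|\Big\}. \tag{9}$$
Let $\tilde\chi$ be a compactly supported $C^\infty$ function on $\mathbb R^d$, with values in $[0,1]$, that equals $1$ for $\|z\|_\infty\le3\ell$.

Finally, take a $C^\infty$ function $\kappa:\mathbb R^n\setminus\{0\}\to[0,1]$, supported in $\mathcal N$, such that
$$\kappa(X)=1\iff X\in\mathcal X,\qquad\|\nabla\kappa\|\le C/\|X\|.$$
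One may take $\kappa=\kappa_1(1-\kappa_2)$. Here $\kappa_1$ is obtained by mollification on dyadic shells; it equals $1$ on $\mathcal X$ and is supported in the balls of Step 2. The function $\kappa_2$ is a sum of bump functions with sufficiently small coefficients, and it vanishes exactly on $\mathcal X$. If $\Lambda$ is bounded, $\kappa$ vanishes near $0$.

Define
$$m=\big(1-x_2\chi(x/r_0)\tilde\chi(z)\big)\big(1+\kappa(\nu-1)\big),\qquad F=mG,$$
where $\kappa(\nu-1)$ is taken to be $0$ outside $\mathcal N$. Then $\frac14\le m\le\bar m$ and $\|\nabla m\|\le C/\|X\|$. Since $G$ is linear, $F$ has a bounded derivative outside $0$ and is Lipschitz continuous. It has the stated smoothness, and it is strongly pseudomonotone by Remark 1.

**Step 4: Proof of (a).** By positive invariance of $\Lambda_\alpha$, a prescribed curve that starts in $\mathcal X_\alpha$ remains there. We check that it solves (5). On such a curve, $m=(1-x_2)\nu$.

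By (9), the first two equations of (5) reduce to (3) with $\psi=1/\nu$. This equals $1/\mu(\varphi)$ when $u_2\ge0$, and its value is irrelevant when $u_2<0$. So $\Gamma$ satisfies these two equations.

Outside the windows $J_j$, we have $Z'=v^\circ$ and $m\le\frac54$. Hence $(1-|z_i|)/m>\frac14\ge|v_i^\circ|$, and the remaining equations hold.

For $s\in J_j$,
$$m=(1-\chi_j)(1-x_2)+\chi_jm_j\le m_j.$$
If $i\ne j$, then $Z_i'=v_i^\circ$. By (8) and $r_1\le\varepsilon g$,
$$\frac{1-|z_i|}{m}\ge\frac{1-|z_i|}{1-z_j}\,Z_j'\ge Z_j'-\frac{\varepsilon g}2\ge|v_i^\circ|,$$
so the equation for $\zeta_i$ holds.

For the index $j$ there are two cases.

- If $\sigma_j'(s)=0$, then $0<Z_j'=v_j^\circ\le(1-z_j)/m$.
- If $\sigma_j'(s)\ne0$, then $m=m_j$, and (7) gives $0<Z_j'=(1-z_j)/m\le v_j^\circ$.

In both cases the median in (5) equals $Z_j'$. This proves (a).

**Step 5: Every solution eventually has an admissible planar part.** Fix any $\alpha>0$. By Lemma 3, every solution is bounded and eventually satisfies $\|z\|_\infty\le3\ell$. From then on, whenever $\|x\|>r_1$, the component $x$ follows the projected system of $G_0$ on the square $[-\ell,\ell]\times[1-2\ell,1]$.

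Let $W$ be the function of Lemma 2 for this planar system. It decreases at a rate bounded away from zero while $\|x\|>r_1$. So eventually
$$W(x)\le\max_{\|x'\|\le r_1}W(x')\le C_1(1+\alpha)r_1,$$
where $C_1$ is independent of $\alpha$ and $r_1$.

The square contains the unit disc. Testing the maximum in the definition of $W$ at the points $0$ and $x/\max\{1,\|x\|\}$ gives
$$W(x)\ge\tfrac12a\alpha\|x\|^2,\qquad W(x)\ge\tfrac12\min\{\|x\|,\|x\|^2\}.$$
Consequently
$$W(x)\ge\tfrac a4(1+\alpha)\min\{\|x\|,\|x\|^2\}.$$
We now fix $r_1$ so small that $C_1r_1<ar_0^2/4$, and then fix $\alpha_0$. Neither choice depends on $\alpha$. Every solution eventually satisfies $\|x\|\le r_0$.

In that region, the upper bound in the second equation of (5) is
$$\psi=\frac{1-x_2}{m}=\frac1{1+\kappa(\nu-1)}\le2. \tag{10}$$
By (9), the other three bounds in the first two equations exceed $5/a^3$ in absolute value. We apply (2) three times.

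1. If $u_1\le-3/a$, then $u_1'\ge1$. So eventually $u_1\ge-3/a$.
2. From then on, $u_2\le-4/a^2$ implies $u_2'\ge1/a$. So eventually $u_2\ge-4/a^2$.
3. From then on, $u_1\ge5/a^3$ implies $u_1'\le-1/a^2$. So eventually $u_1\le5/a^3$.

Call a solution *regular* if, for all $t\ge0$,
$$\|x\|\le r_0,\qquad\|z\|_\infty\le3\ell,\qquad-3/a\le u_1\le5/a^3,\qquad u_2\ge-4/a^2.$$
We have shown that every solution is regular after a time shift. Limits of regular solutions are regular.

For a regular solution, those three bounds in (5) are inactive. Thus $\xi$ solves (3), with $\psi$ given by (10). Where $u_2\ge0$ we have $\nu=\mu(\varphi)$, so $1\le\psi\le1/\mu(\varphi)$. Hence either $x\equiv0$, or $\xi$ is admissible.

**Step 6: Proof of (b) and (c).** Near $0$, system (1) reads $\dot X=-\lambda\alpha mG(X)$. So $0$ is locally exponentially stable.

On the invariant subspace $\{x=0\}$, every $z_j$ moves monotonically to $0$. If a solution has $x(t)\to0$, its limit set is a nonempty compact invariant subset of this subspace, and so it contains $0$. By local stability, $X(t)\to0$.

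Now take a regular solution with $x\ne0$. Let $X_k$ be its successive crossings of $\{\varphi=0\}$, and let $r^{(k)}$ be the corresponding values of $r$. By Lemmas 4 and 5,
$$r^{(k+1)}\le\mathcal R(r^{(k)})\le r^{(k)}.$$
Thus $r^{(k)}$ tends to $0$ or to $\rho_0$. In the first case the planar motion is eventually linear, so $x(t)\to0$ and $X(t)\to0$.

In the second case, let $X_\infty$ be any accumulation point of $(X_k)$. The solution starting at $X_\infty$ is regular and starts with $r=\rho_0$. By transversality and continuous dependence, it also returns with $r=\rho_0$. By Lemma 4, its planar part runs along $\Gamma$.

At the angle $\varphi_0$, Lemma 5(iii) then forces $\psi\ge1/\mu(\varphi_0)>1$. By (10), this requires $\kappa=1$, so the state at that moment lies in $\mathcal X$. Since $\alpha x\in\Gamma$, it lies in $\mathcal X_\alpha$. By (a), so does the first return of $X_\infty$.

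Every accumulation point of $(X_k)$ is the first return of an accumulation point. Hence $\operatorname{dist}(X_k,\mathcal X_\alpha)\to0$. The return times are bounded, by continuity and compactness, and $\mathcal X_\alpha$ is positively invariant. Therefore $\operatorname{dist}(X(t),\mathcal X_\alpha)\to0$. This proves (b).

If $\Lambda_\alpha=\emptyset$, all solutions converge to $0$, and Lemma 3 shows that $\alpha$ is stable. Otherwise the solutions in $\mathcal X_\alpha$ stay away from $0$. This proves (c).

**Step 7: Proof of (d).** Put $K=T_\alpha(\Lambda_\alpha)$. By hypothesis, $T_\alpha(K)\subset\operatorname{int}K$. Moreover, the solutions starting at the points $\iota(\alpha,q,0)$ with $q\in K$ stay in the interior of $\mathcal X$ for a full turn.

Keep the step size $\alpha$, and consider the initial points
$$\mathcal U=\{\iota(\alpha',q,0):\ \alpha-\beta<\alpha'\le\alpha,\ q\in K\}.$$
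For small $\beta>0$, continuous dependence shows that their solutions also stay in $\mathcal X$ for a full turn and return with $q\in K$.

During that turn $\kappa=1$, and by (9) the planar part solves the model. It starts with $r=\rho_0\alpha/\alpha'\ge\rho_0$ and returns with $\mathcal R(r)\in[\rho_0,r]$. So the return map sends $\mathcal U$ into itself, and none of these solutions converges to $0$.

The set $\mathcal U$ has nonempty interior in the transversal section $\{\varphi=0\}$. Its points therefore sweep out a set with nonempty interior in $\Omega$, and (b) completes the proof. □

**Remark 4** For $d=0$, the factor $m$ can be taken arbitrarily close to $1$, uniformly on $\mathbb R^2$. Indeed, the proof of Lemma 5 works with any smaller positive upper bound on $\delta$, after $a$ is decreased, and $r_0$ may be as small as we wish.

## 4 Examples

**Example 1** By Corollary 1, there is a $C^\infty$, Lipschitz continuous, strongly pseudomonotone operator for which (1) on $[0,1]^2$ is globally exponentially stable at every step size except $\alpha=1$. There is another for which the unstable step sizes form the middle-thirds Cantor set in $[1,2]$.

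There is also a Lipschitz continuous, strongly pseudomonotone operator for which the unstable step sizes are exactly the positive integers. So the stability of two step sizes says nothing about those between them.

**Example 2** Consider the Lorenz field
$$\big(10(q_2-q_1),\ q_1(28-q_3)-q_2,\ q_1q_2-\tfrac83q_3\big).$$
Along it, the derivative of $\frac12\big(q_1^2+q_2^2+(q_3-38)^2\big)$ is
$$-10q_1^2-q_2^2-\tfrac83q_3(q_3-38).$$
Hence the field points strictly into a large closed ball $D$ centred at $(0,0,38)$. Cut the field off outside a neighbourhood of $D$, and take $\Lambda=[1,2]\times D$.

Theorem 2 gives a $C^\infty$ strongly pseudomonotone variational inequality on $[0,1]^5$. Its projected system is globally exponentially stable for $\alpha\notin[1,2]$. For $\alpha\in[1,2]$, it contains the product of the Lorenz attractor [16] with a circle, up to a change of time. For $1<\alpha<2$, an open set of initial points fails to converge to the solution.

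**Example 3** Take any smooth flow on a compact manifold $M$ without boundary. Embed $M$ in some $\mathbb R^d$, extend the vector field with compact support, and put $\Lambda=\{1\}\times M$. The resulting system (1) is globally exponentially stable for every $\alpha\ne1$. At $\alpha=1$ it contains the product of the given flow with a rotation, up to a change of time.

## 5 Conclusion

For Lipschitz continuous, strongly pseudomonotone variational inequalities, the set of stable step sizes of (1) is open and contains an initial interval, and it obeys no other restriction, even on the unit square. Beyond that interval, the asymptotic dynamics can be prescribed as a function of the step size, within the limits of Theorem 2. This separates the class sharply from that of strongly monotone operators.

The moduli of our operators depend on the prescribed data, so the results do not determine the best length of the initial interval in terms of $\gamma$ and $L$. When the set of unstable step sizes is unbounded, we obtain only Lipschitz continuity at the solution. The construction uses smooth cutoffs and an exactly tuned periodic orbit, and we make no claim about persistence under perturbation. It would be interesting to know which sets of step sizes occur for polynomial strongly pseudomonotone operators.
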